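\documentclass[conference]{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,cite}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{\textit{Remark}}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\LARGE \bf Toward Global Stability of Power Systems with Heterogeneous Bus Dynamics: A Sharp Angle Passivity Index for Lossless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passivity indices let each device in a heterogeneous power system check its own contribution to stability, but the known conditions on the output-differential index are local. This paper gives an index condition for global asymptotic stability, with voltage dynamics included. The network is lossless and inductive, with steady-state line angles below $\pi/2$. Each bus has an angle reference and satisfies a global strict dissipation inequality, together with sector and observability conditions at rest. Its order and internal model are otherwise free. Every trajectory converges to the operating point once the angle and voltage indices of each bus exceed explicit bounds, computed from that bus and its adjacent lines. For this class of buses the angle bound is exact on bipartite networks with a uniform line angle. On every network it is within a factor of the necessary one that tends to two at light load. Under stiff voltage control we also allow saturating angle feedback with a small initial slope. For buses with first-order voltage dynamics and first-order or overdamped angle dynamics, this version extends to lossy networks.
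\end{abstract}

\section{INTRODUCTION}

A modern grid connects synchronous generators (SGs) with many kinds of inverters, whose models are often unavailable to the operator. Stability conditions should therefore be checkable one device at a time. They should also cover faults, which can carry the state far from the operating point. In this paper, we ask how much passivity each device must supply for the system to return from every initial state.

Our starting point is the theorem of Yang, Liu, Wang, Shen, Yi and Lin \cite{Y19}. They measure the passivity of a bus by an index $\sigma$, for a supply rate that contains the derivative of the output. On a lossless network they obtain local stability when $\sigma>-\lambda$, where $\lambda$ is an eigenvalue of the Hessian of the network energy. The journal version \cite{Y20} supplies the strictness and observability assumptions needed for convergence. It also suggests, from simulations and without proof, that the stability region grows with $\sigma$.

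One line of later work reduces the conservativeness of this test, through matrix-valued indices \cite{Ru26} or optimized supply rates \cite{Ru26b}. Small-signal conditions that involve only adjacent lines are given in \cite{Nie24,Wang26}, and the tightness of such conditions is studied in \cite{Bac26}. Sets of equilibria inside certified domains are treated in \cite{Y26}. None of these gives an index at which the stability region becomes the whole state space.

Another line obtains global or almost global results for particular controllers. Examples are virtual oscillator control \cite{Col19,He23} and hybrid angle control \cite{Tay20}. Closest to our setting is decentralized integral control of the frequency, which acts as angle feedback. With fixed voltages, it makes every trajectory converge to a \emph{set} of equilibria \cite[Thm.~2]{Wei19}. Which equilibrium is reached is a separate question, because a bus can slip a pole and come to rest elsewhere.

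In this paper, we keep the supply rate of \cite{Y19} and determine an index that excludes all such outcomes. There are three results.
\begin{itemize}
\item On lossless inductive networks with line angles below $\pi/2$, explicit local bounds on the two indices of each bus give global asymptotic stability (Theorem~\ref{th:main}). The buses may be any that satisfy Definition~\ref{de:ofp}.
\item The angle bound cannot be lowered for any value of the line angle. On bipartite networks with a uniform line angle, smaller indices admit a second stable equilibrium (Theorem~\ref{th:tight}).
\item With stiff voltage control, strong angle feedback is needed only at large deviations. For the first-order or overdamped buses \eqref{eq:ref}, this version allows arbitrary line resistances (Theorem~\ref{th:lossy}).
\end{itemize}
Our hypotheses are stronger than the local ones of \cite{Y19}. Theorem~\ref{th:tight} and Remark~\ref{re:sector} show that neither the larger index nor the condition at rest can be omitted. Section~\ref{sec:control} treats the three devices of \cite{Y19}.

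The Lyapunov function is that of \cite{Y19}, which is of the Bregman type used in \cite{DPM18}. Deducing convergence to equilibria from such a supply rate is a known argument \cite{Ang06}. The new ingredient is Lemma~\ref{le:line}, which shows that voltage sag and rise need cost no angle index at all.

\section{Preliminaries and Formulations}

The network is a connected graph $(\mathcal V,\mathcal E)$ with $n\ge2$ buses. Bus $i$ has output $y_i=(\theta_i,V_i)$ and input $u_i=(P_i,q_i)$. Here $P_i$ and $Q_i$ are the power injections and $q_i=Q_i/V_i$. Angles are real numbers, as in \cite{Y19}, so pole slips are counted. A star marks a value at the operating point, and $\Delta$ marks the deviation from it. We assume $V_i^*>0$ and write
\[
\vp_i=\theta_i-\theta_i^*,\qquad r_i=V_i/V_i^*.
\]
Sums over $j$ run over the neighbors of $i$.

\subsection{Modeling Bus Dynamics}

Bus $i$ obeys
\begin{equation}\label{eq:bus}
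\dot x_i=f_i(x_i,u_i),\quad x_i=(\xi_i,\theta_i,V_i)\in\rr^{n_i}\times\rr\times I_i,
\end{equation}
with $f_i$ locally Lipschitz. The voltage range $I_i$ is $(0,\infty)$, $[0,\infty)$ or $\rr$. In the second case it is assumed forward invariant. In the third case we call the bus \emph{signed}. This case is needed because the internal voltage of the flux-decay SG model can change sign after a large disturbance.

A basic example is the signed bus
\begin{equation}\label{eq:ref}
\begin{aligned}
M_i\ddot\theta_i+D_i\dot\theta_i&=-\Delta P_i-\psi_i(\vp_i),\\
\tau_i\dot V_i&=-\Delta q_i-\sigma_i^V\Delta V_i,
\end{aligned}
\end{equation}
with $M_i\ge0$ and $D_i,\tau_i>0$. Throughout, $\psi_i$ is a Lipschitz function with $\psi_i(0)=0$.

\subsection{Modeling the Network}

Let $Y=G+\mathrm jB$ be the symmetric admittance matrix. On each line write $B_{ij}+\mathrm jG_{ij}=|Y_{ij}|e^{\mathrm j\beta_{ij}}$ and $\vt_{ij}=\theta_i-\theta_j+\beta_{ij}$. The power flow equations read
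\begin{equation}\label{eq:pf}
\begin{aligned}
P_i&=G_{ii}V_i^2+\textstyle\sum_j|Y_{ij}|V_iV_j\sin\vt_{ij},\\
q_i&=-B_{ii}V_i-\textstyle\sum_j|Y_{ij}|V_j\cos\vt_{ij}.
\end{aligned}
\end{equation}
Define the line angles and coupling strengths
\[
\gamma_{ij}=\vt_{ij}^*,\quad K_{ij}=|Y_{ij}|V_i^*V_j^*,\quad K_i=\textstyle\sum_jK_{ij}.
\]

\begin{assumption}\label{as:1}
$G=0$, and every line has $B_{ij}>0$ and $|\gamma_{ij}|<\pi/2$.
\end{assumption}

Shunt susceptances are arbitrary. Assumption~\ref{as:1} is dropped only in Theorem~\ref{th:lossy}(ii).

\subsection{Modeling the Entire System}

The power system is the interconnection of \eqref{eq:bus} and \eqref{eq:pf}, and $x^*$ is a given equilibrium. We call $x^*$ \emph{globally asymptotically stable} (GAS) if it is Lyapunov stable and every solution exists for all $t\ge0$ and converges to $x^*$.

Given a voltage index $\sigma_i^V$, put
\[
\alpha_i=\sigma_i^VV_i^{*2}+Q_i^*,\qquad R_i=V_i^*(\Delta q_i+\sigma_i^V\Delta V_i).
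\]
Since $-B_{ii}V_i^{*2}=Q_i^*+\sum_jK_{ij}\cos\gamma_{ij}$, equation \eqref{eq:pf} gives
\begin{align}
\Delta P_i={}&G_{ii}V_i^{*2}(r_i^2-1)\nonumber\\
&+\textstyle\sum_jK_{ij}(r_ir_j\sin\vt_{ij}-\sin\gamma_{ij}),\label{eq:dP}\\
R_i={}&\alpha_i(r_i-1)\nonumber\\
&+\textstyle\sum_jK_{ij}(r_i\cos\gamma_{ij}-r_j\cos\vt_{ij}).\label{eq:R}
\end{align}

\section{Global Stability Condition Induced by Passivity Indices}

We first state a global form of the output feedback passivity (OFP) of \cite{Y19,Y20}. As in \cite{Ru26}, the two channels may have different indices.

\begin{definition}\label{de:ofp}
Bus $i$ is \emph{globally OFP}$(\psi_i,\sigma_i^V)$ if the following hold.

(a) There is a $C^1$ function $S_i\ge0$ such that $S_i+\|\Delta y_i\|^2$ vanishes exactly at $x_i^*$ and has compact sublevel sets. For all states and inputs,
\begin{equation}\label{eq:diss}
\dot S_i\le-(\Delta P_i+\psi_i(\vp_i))\dot\theta_i-(\Delta q_i+\sigma_i^V\Delta V_i)\dot V_i,
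\end{equation}
with strict inequality when $\dot y_i\ne0$.

(b) Every solution with constant $u_i$ and $y_i$ that stays in a compact set for all $t\in\rr$ satisfies
\begin{equation}\label{eq:sector}
\vp_i(\Delta P_i+\psi_i(\vp_i))\le0,\qquad (r_i-1)R_i\le0.
\end{equation}
If $(u_i,y_i)=(u_i^*,y_i^*)$, this solution is $x_i\equiv x_i^*$.

When $\psi_i(\vp)=\sigma_i^\theta\vp$, we write OFP$(\sigma_i^\theta,\sigma_i^V)$.
\end{definition}

The inequalities \eqref{eq:sector} say that, at rest, each channel resists a displacement at least as strongly as its index. A bus that is globally OFP$(\sigma_i^\theta,\sigma_i^V)$ also has every smaller pair of indices, as one sees by adding a quadratic form to $S_i$.

\subsection{Global Passivity Index of the Power Network}

The global shortage of a line with angle $\gamma$ is measured by
\begin{equation}\label{eq:kappa}
\kappa(\gamma)=\sup_{\delta\ne0}\frac{\sin\gamma-\sin(\gamma+\delta)}{\delta}.
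\end{equation}
This function is even and $0<\kappa\le1$. The value $\kappa(0)\approx0.2172$ is the classical lower sector constant of the sine. Also $\kappa(\pi/6)\approx0.375$ and $\kappa(\pi/2)\approx0.725$.

The bound \eqref{eq:kappa} is attained at some angle, so it leaves no margin there for voltage deviations. We handle them with a multiplier that has a corner at the nominal voltage. Set $\rho=50/49$, $\mu=0.18$, and
\[
h(r)=\begin{cases}\mu(r-1),&r\le1,\\ 8(r-1),&r\ge1.\end{cases}
\]

\begin{lemma}\label{le:line}
Let $|\gamma|<\pi/2$, $\delta\in\rr$ and $r_1,r_2\in[0,\rho]$. Write $s=\sin\gamma$, $c=\cos\gamma$, $T=\tan^2\gamma$, $\kappa=\kappa(\gamma)$ and $\vt=\gamma+\delta$. Then
\begin{align*}
E(r_1,r_2):={}&\delta(r_1r_2\sin\vt-s)+\kappa\delta^2\\
&+h(r_1)\,[cr_1-r_2\cos\vt+25T(r_1-1)]\\
&+h(r_2)\,[cr_2-r_1\cos\vt+25T(r_2-1)]
\end{align*}
is nonnegative.
\end{lemma}

\begin{proof}
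Changing the signs of $\gamma$ and $\delta$ leaves $E$ unchanged, so let $\gamma\ge0$. Put $p=r_1r_2$, $v_i=|r_i-1|$, $N=v_1^2+v_2^2$, and
\begin{gather*}
w=\delta(\sin\vt-s)+\kappa\delta^2\ge0,\qquad C=c-\cos\vt,\\
A=\pi-\gamma,\qquad b=\kappa-s/A.
\end{gather*}
Let $\eta=0$ if $0<\delta<A$, and $\eta=1$ otherwise.

\emph{Step 1: constants.} Testing \eqref{eq:kappa} at $\vt=3\pi/2$ and $\vt=4\pi/3$ gives
\begin{equation}\label{eq:k1}
\kappa\ge\frac{1+s}{3\pi/2-\gamma}>\frac15,\qquad \kappa\ge\frac{s+\sqrt3/2}{A+\pi/3}.
\end{equation}
Hence $b\ge(\frac{\sqrt3}2-\frac{\pi s}{3A})/(A+\frac\pi3)$. Since $\pi/2+c\le A\le\pi$,
\begin{equation}\label{eq:k2}
\begin{aligned}
b&\ge0.206-0.16s\ge(1-s^2)/6=c^2/6,\\
bA^2&\ge\tfrac35\big(\tfrac{\sqrt3}2A-\tfrac\pi3\big)\ge\tfrac35(0.31+0.86c)\ge\mu(1+c).
\end{aligned}
\end{equation}
The second inequality of the first line is a quadratic inequality in $s$ with negative discriminant.

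\emph{Step 2: $r_1,r_2\le1$.} Expanding,
\begin{align*}
E={}&pw+(1-p)(\kappa\delta^2-s\delta)+\mu c(r_1-r_2)^2\\
&-\mu C(v_1r_2+v_2r_1)+4.5TN.
\end{align*}
We have $0\le v_1r_2+v_2r_1\le1-p$. With $H=\kappa\delta^2-s\delta-\mu\max\{C,0\}$, it follows that
\[
E\ge pw+(1-p)H+4.5TN.
\]
Note that $C\le\delta^2/2+s|\delta|$ and $\kappa>\mu$. So $H\ge0$ for $\delta\le0$. For $\delta\ge A$ we have $H\ge b\delta^2-\mu(1+c)\ge0$, by \eqref{eq:k2}.

Now let $0<\delta<A$. Concavity gives $\sin\vt\ge s(1-\delta/A)$, so $w\ge b\delta^2$. Also $H\ge b\delta^2/2-1.18s\delta$. Minimizing the resulting quadratic in $\delta$,
\[
pw+(1-p)H\ge-\frac{1.18^2s^2}{2b}\,\frac{(1-p)^2}{1+p}.
\]
If, say, $r_1\le r_2$, then $1-p=v_1+r_1v_2$ and $r_1^2\le p$. Cauchy--Schwarz gives $(1-p)^2\le(1+p)N$. By \eqref{eq:k2}, the last display is therefore at least $-4.2TN$. For every $\delta$ we have shown
\begin{equation}\label{eq:sag}
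E(r_1,r_2)\ge\eta pw+0.3TN\qquad(r_1,r_2\le1).
\end{equation}

\emph{Step 3: an inequality in one voltage variable.} Put $J=\delta\sin\vt+8C$. We claim that
\begin{equation}\label{eq:rise}
\eta w+zJ+90Tz^2\ge0\qquad(0\le z\le1/24).
\end{equation}
If $\gamma\le|\vt|\le\pi$, both terms of $J$ are nonnegative. This covers every case with $\eta=0$.

If $|\vt|<\gamma$, then $w\ge c\delta^2$ and $J\ge-9s|\delta|$. The claim follows from $81s^2\le360cT$.

Let $|\vt|>\pi$, so that $\ell=|\delta|\ge\pi/2$. With the sign of $\delta$ fixed, regard
\[
g=w/\ell=\kappa\ell+\operatorname{sgn}(\delta)(\sin\vt-s)
\]
as a function of $\ell\ge0$. It satisfies $g\ge0$, $g'=\kappa+\cos\vt$ and $|g''|\le1$. At our point, $g'\le1+\cos\vt\le|\vt|-\pi\le\ell$. If $g'>0$, Taylor's formula gives $0\le g(\ell-g')\le g-g'^2/2$. So $g'\le\sqrt{2g}$ in either case, that is,
\[
C\ge c+\kappa-\sqrt{2g}.
\]
Next, $\kappa\ell\le g+1+s$. By \eqref{eq:k1} and $\pi/2-\gamma\le2c$, this gives $\ell\le5g+\pi+2c$. Using $\delta\sin\vt\ge-\ell$ and $w\ge\pi g/2$, we get
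\begin{align*}
J+24w&\ge8\kappa+6c-\pi+(12\pi-5)g-8\sqrt{2g}\\
&\ge8\kappa+6c-\pi-1,
\end{align*}
because $12\pi-5>32$. For $\gamma\le\pi/3$ we have $8\kappa+6c\ge4.6$. For $\gamma\ge\pi/3$, \eqref{eq:k1} gives $8\kappa\ge8\sqrt3/\pi>4.4$. Thus $J\ge-24w$, which proves \eqref{eq:rise}.

\emph{Step 4: $r_1,r_2\ge1$.} Put $z=p-1$. As $v_i\le1/49$, we have $z\le1/24$ and $z^2\le2.05N$. Expanding,
\[
E=w+zJ+8Cv_1v_2+8c(v_1-v_2)^2+200TN.
\]
Since $C\ge c-1\ge-T/2$, we get $E\ge w+zJ+198TN$. This is nonnegative by \eqref{eq:rise}.

\emph{Step 5: $r_1\ge1\ge r_2$.} The remaining case is symmetric to this one. Here
\begin{align*}
E(r_1,r_2)={}&E(1,r_2)+r_2v_1J+(8c+\mu\cos\vt)v_1v_2\\
&+(8c+200T)v_1^2.
\end{align*}
By \eqref{eq:sag}, $E(1,r_2)\ge\eta r_2w+0.3Tv_2^2$. Moreover, $0.3Tv_2^2+100Tv_1^2\ge10Tv_1v_2$. Finally, $8c+10T>\mu$, since either $c\ge1/2$ or $T\ge3$. Therefore
\[
E\ge r_2(\eta w+v_1J+90Tv_1^2)\ge0.\qedhere
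\]
\end{proof}

Let $\mathcal L$ be the graph Laplacian with weights $K_{ij}\kappa(\gamma_{ij})$. We impose
\begin{gather}
\operatorname{diag}(\sigma_i^\theta)\succ\mathcal L,\label{eq:ca}\\
\alpha_i>25\textstyle\sum_jK_{ij}\tan^2\gamma_{ij},\qquad i\in\mathcal V.\label{eq:cv}
\end{gather}

\begin{lemma}\label{le:net}
Let Assumption~\ref{as:1}, \eqref{eq:ca} and \eqref{eq:cv} hold, and let $\Delta P_i,R_i$ be given by \eqref{eq:dP}, \eqref{eq:R}.

(a) Suppose $(r_i-1)R_i\le0$ whenever $r_i\notin[0,1]$, and $\alpha_i>\rho K_i$ whenever $r_i<0$. Then all $r_i$ lie in $[0,\rho]$.

(b) If all $r_i$ lie in $[0,\rho]$ and $y\ne y^*$, then
\begin{equation}\label{eq:net}
\sum_{i\in\mathcal V}\big[\vp_i(\Delta P_i+\sigma_i^\theta\vp_i)+h(r_i)R_i\big]>0.
\end{equation}
\end{lemma}

\begin{proof}
(a) Put $l_i=\sum_jK_{ij}(1-\cos\gamma_{ij})$. Since $1-\cos\gamma\le\frac12\tan^2\gamma$, we have $0\le l_i<\alpha_i/50$. Let $i$ maximize $|r_i|$, and suppose $|r_i|>1$. If $r_i<-1$, then
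\[
0\le R_i\le l_i|r_i|-\alpha_i(|r_i|+1)<0,
\]
which is impossible. If $r_i>1$, then $0\ge R_i\ge\alpha_i(r_i-1)-l_ir_i$, so $r_i\le\rho$. Hence $|r_j|\le\rho$ for all $j$. A bus with $r_i<0$ would now satisfy $0\le R_i\le\rho K_i-\alpha_i<0$, so there is none.

(b) Let $E_{ij}$ be the expression of Lemma~\ref{le:line} with $\gamma=\gamma_{ij}$, $\delta=\vp_i-\vp_j$ and voltages $r_i,r_j$. Since $\gamma_{ji}=-\gamma_{ij}$, the sum in \eqref{eq:net} equals
\begin{align*}
&\sum_{\{i,j\}\in\mathcal E}K_{ij}E_{ij}+\vp^T(\operatorname{diag}(\sigma_i^\theta)-\mathcal L)\vp\\
&+\sum_i\Big(\alpha_i-25\sum_jK_{ij}\tan^2\gamma_{ij}\Big)(r_i-1)h(r_i).
\end{align*}
All three terms are nonnegative. The last two vanish together only at $y^*$.
\end{proof}

\begin{remark}
\textit{For a common angle index, \eqref{eq:ca} reads $\sigma^\theta>\lambda_{\max}(\mathcal L)$. This is the global counterpart of $\sigma>-\lambda$. It does not follow by applying the Hessian test at every state, because the Hessian is unbounded below. Even with frozen voltages, that test asks for $2K_{12}$ on a single unloaded line, where \eqref{eq:ca} asks for $0.435K_{12}$.}
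\end{remark}

\subsection{Passivity Index Condition for Global Stability}

\noindent\textbf{Condition G.} Each bus is globally OFP$(\sigma_i^\theta,\sigma_i^V)$, and the indices satisfy \eqref{eq:ca} and \eqref{eq:cv}. Each signed bus also satisfies $\alpha_i>\rho K_i$.

\smallskip
Since $(\vp_i-\vp_j)^2\le2\vp_i^2+2\vp_j^2$, inequality \eqref{eq:ca} follows from
\begin{equation}\label{eq:local}
\sigma_i^\theta>2\textstyle\sum_jK_{ij}\kappa(\gamma_{ij}),\qquad i\in\mathcal V.
\end{equation}
In this form each bus needs only its own data and those of its lines.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:1} and Condition G, the equilibrium $x^*$ is GAS.
\end{theorem}

\begin{proof}
Let $\mathcal Y$ be the closed set of outputs with $V_i\ge0$ at every bus that is not signed. With $\psi_i(\vp)=\sigma_i^\theta\vp$, define
\begin{align*}
W_N(y)={}&-\tfrac12\sum_iB_{ii}V_i^2-\sum_{\{i,j\}\in\mathcal E}B_{ij}V_iV_j\cos\vt_{ij},\\
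U(y)={}&W_N(y)-W_N(y^*)-\sum_i(P_i^*\vp_i+q_i^*\Delta V_i)\\
&+\sum_i\Big(\int_0^{\vp_i}\psi_i+\tfrac12\sigma_i^V\Delta V_i^2\Big).
\end{align*}
Then $\partial U/\partial\theta_i=\Delta P_i+\psi_i(\vp_i)$ and $\partial U/\partial V_i=R_i/V_i^*$. We use two facts.
\begin{itemize}
\item[(F1)] $U(y)\to\infty$ as $\|y\|\to\infty$.
\item[(F2)] The only $y\in\mathcal Y$ that satisfies \eqref{eq:sector} at every bus, with inputs given by \eqref{eq:pf}, is $y^*$.
\end{itemize}
Fact (F1) holds because $W_N\ge\frac12\sum_i(Q_i^*-l_i)r_i^2$, $\alpha_i>l_i$ and $\sigma_i^\theta>0$. For (F2), Lemma~\ref{le:net}(a) puts all $r_i$ in $[0,\rho]$. By \eqref{eq:sector} every term of \eqref{eq:net} is nonpositive, so $y=y^*$.

By (F1), $U$ attains its minimum on $\mathcal Y$. At a minimizer, $\Delta P_i+\psi_i(\vp_i)=0$. Also, either $R_i=0$, or $r_i=0$ and $R_i\ge0$. Thus \eqref{eq:sector} holds, and the minimizer is $y^*$ by (F2). Hence $U>0$ on $\mathcal Y\setminus\{y^*\}$.

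It follows that $W=U+\sum_iS_i$ is positive definite at $x^*$ and has compact sublevel sets. By \eqref{eq:diss}, $\dot W\le0$, with equality only if $\dot y=0$. So $x^*$ is stable and every solution stays in a compact set. By LaSalle's principle, its $\omega$-limit set consists of complete solutions with constant $y$, and hence constant $u$. These satisfy \eqref{eq:sector}, so $y=y^*$ and $u=u^*$. Definition~\ref{de:ofp}(b) gives $x\equiv x^*$.
\end{proof}

\begin{remark}
\textit{Suppose a fault is cleared by restoring the original network, and the state is then still in the domain of the model. By Theorem~\ref{th:main} the system recovers however long the fault lasted. The critical clearing time, which grows with the index in the simulations of \cite{Y19}, thus becomes infinite at a finite index.}
\end{remark}

\subsection{Tightness of the Condition}

Call the network \emph{bipartite with angle} $\gamma\in[0,\pi/2)$ if $\mathcal V$ splits into $\mathcal V_+$ and $\mathcal V_-$ so that every line joins some $i\in\mathcal V_+$ to some $j\in\mathcal V_-$ and has $\gamma_{ij}=\gamma$. The line strengths are arbitrary, and a single line is an example. On such a network \eqref{eq:local} reads $\sigma_i^\theta>2\kappa(\gamma)K_i$.

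\begin{theorem}\label{th:tight}
Let Assumption~\ref{as:1} hold and let indices $\sigma_i^\theta,\sigma_i^V$ be given. Suppose that either

(i) the network is bipartite with angle $\gamma$, and $\sigma_i^\theta<2\kappa(\gamma)K_i$ for all $i$; or

(ii) the network is arbitrary, and $\sigma_i^\theta<\kappa(0)\sum_jK_{ij}\cos\gamma_{ij}$ for one bus $i$.

Then there are buses \eqref{eq:ref}, with linear $\psi_i$ and indices at least the given ones, for which the system has an asymptotically stable equilibrium other than $x^*$. Their voltage indices can be taken arbitrarily large.
\end{theorem}

\begin{proof}
For $\gamma\in[0,\pi/2)$, the quotient in \eqref{eq:kappa} is
\[
\chi(\delta)=\frac{\sin\gamma\,(1-\cos\delta)-\cos\gamma\,\sin\delta}{\delta}.
\]
So its supremum may be taken over $\delta>0$, and $\kappa(\gamma)\ge\kappa(0)\cos\gamma$. Let $0<k<\kappa(\gamma)$. Since $\chi(\delta)\to0$ as $\delta\to\infty$, there is $\delta>0$ with $\hat k:=\chi(\delta)>k$ and $\chi'(\delta)<0$. The latter inequality means $\hat k+\cos(\gamma+\delta)>0$.

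(i) Choose $k\ge\max_i\sigma_i^\theta/(2K_i)$. Give bus $i$ the angle index $2\hat kK_i$ and the voltage index $1/\nu$. The equilibrium equations are
\[
\Delta P_i+2\hat kK_i\vp_i=0,\qquad \Delta V_i+\nu\Delta q_i=0.
\]
For $\nu=0$ they are solved by $V=V^*$ and $\vp_i=\pm\delta/2$ on $\mathcal V_\pm$. At that point the angle block of $\nabla^2U$ is the form
\[
\sum_{\{i,j\}\in\mathcal E}K_{ij}\big[(\hat k+\cos(\gamma+\delta))(z_i-z_j)^2+\hat k(z_i+z_j)^2\big],
\]
which is positive definite. By the implicit function theorem the solution persists for small $\nu>0$. The voltage block of $\nabla^2U$ is $\nu^{-1}I+O(1)$ and the mixed block is bounded, so $\nabla^2U\succ0$ there. This equilibrium is therefore isolated and is a strict local minimum of $U+\sum_i\frac12M_i\dot\theta_i^2$. That function has derivative $-\sum_i(D_i\dot\theta_i^2+\tau_i\dot V_i^2)$, and LaSalle's principle gives asymptotic stability.

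(ii) Write $\sum_jK_{ij}e^{\mathrm j\gamma_{ij}}=\hat Ke^{\mathrm j\hat\gamma}$ with $\hat K>0$ and $|\hat\gamma|<\pi/2$. When only $\theta_i$ deviates,
\[
\Delta P_i=\hat K(\sin(\hat\gamma+\vp_i)-\sin\hat\gamma).
\]
By hypothesis $\sigma_i^\theta<\kappa(0)\hat K\cos\hat\gamma\le\hat K\kappa(\hat\gamma)$. Choose $\delta,\hat k$ as above for the angle $|\hat\gamma|$, with $\hat k\hat K>\sigma_i^\theta$. Give bus $i$ the angle index $\hat k\hat K$, and set all other indices to $1/\nu$. At $\nu=0$ there is a solution in which only $\theta_i$ deviates, with $\vp_i=\delta$ if $\hat\gamma\ge0$ and $\vp_i=-\delta$ otherwise. It has $\partial^2U/\partial\theta_i^2>0$. The argument of (i) applies.
\end{proof}

Thus \eqref{eq:local} is the exact threshold in case (i), apart from equality. On any network, its ratio to the necessary bound in (ii) tends to $2$ as the line angles tend to zero.

\begin{remark}
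\textit{The factor $25$ in \eqref{eq:cv} is not optimized, but the order $\gamma^2$ is needed at the angle threshold. In case (i), take buses \eqref{eq:ref} with $\sigma_i^\theta=2kK_i>0$ and $\alpha_i=aK_i$. Along $\vp_i=\pm\delta/2$, $r_i-1=v$, the form $\nabla^2U(y^*)$ is a positive multiple of
\[
(\cos\gamma+k)\delta^2+4\delta v\sin\gamma+2av^2.
\]
If $a<2\sin^2\gamma/(\cos\gamma+k)$, this form is indefinite. There are then states arbitrarily near $x^*$ with $W<0$, and they cannot converge to $x^*$.}
\end{remark}

\begin{remark}\label{re:sector}
\textit{Without \eqref{eq:sector} no index suffices, even for linear buses. Take one unloaded line with $K_{12}=V_i^*=1$ and no shunts. Let $\vp_1=-\vp_2=V_1=V_2=z$, where $\sin2z=-1$. Then $\Delta y_i^T\Delta u_i=-z^3+z(z-1)$. For any given $\sigma$, this is below $-\sigma\|\Delta y_i\|^2$ when $z$ is large. Put $d_i=-\Delta u_i-\sigma\Delta y_i$ and $\Sigma_i=\sigma I+d_id_i^T/(d_i^T\Delta y_i)\succeq\sigma I$. The buses $\dot y_i=-\Delta u_i-\Sigma_i\Delta y_i$ satisfy Definition~\ref{de:ofp}(a) with both indices $\sigma$, yet the chosen point is a second equilibrium.}
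\end{remark}

\subsection{Nonlinear Indices and Lossy Networks}

A linear index is as stiff near the operating point as it is during a pole slip. With stiff voltage control this can be avoided. Define
\begin{align*}
\Psi(\gamma,d)&=\max_{0\le\delta\le d}\,[\sin\gamma-\sin(\gamma+\delta)],\\
F_i&=|G_{ii}|V_i^{*2}+\textstyle\sum_jK_{ij}|\sin\gamma_{ij}|.
\end{align*}

\begin{theorem}\label{th:lossy}
Let $0<\varepsilon<1$. Suppose that every bus has $\alpha_i>(2+2/\varepsilon)K_i$ and, for all $m>0$ and both signs,
\begin{equation}\label{eq:env}
\begin{aligned}
\pm\psi_i(\pm m)>{}&(1+\varepsilon)^2\textstyle\sum_jK_{ij}\Psi(\pm\gamma_{ij},2m)\\
&+3\varepsilon F_i\min\{m,1\}.
\end{aligned}
\end{equation}
Then $x^*$ is GAS in each of the following cases.

(i) Assumption~\ref{as:1} holds and each bus is globally OFP$(\psi_i,\sigma_i^V)$.

(ii) The network \eqref{eq:pf} is arbitrary, and each bus has the form \eqref{eq:ref} with
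\[
D_i^2\ge4M_i\big(\operatorname{Lip}\psi_i+(1+\varepsilon)^2K_i\big).
\]
\end{theorem}

The proof follows the extreme angles, as is done for lossy oscillator networks in \cite{DB12}. It handles inertia by the change of variables used for overdamped chains in \cite{BM04}.

\begin{proof}
Let $e=\max_j|r_j-1|$ and suppose all $|\vp_j|\le m$. Then $|\cos\gamma_{ij}-\cos\vt_{ij}|\le2\min\{m,1\}$. At a bus with $|r_i-1|=e$, equation \eqref{eq:R} gives
\begin{equation}\label{eq:vface}
\operatorname{sgn}(r_i-1)R_i\ge(\alpha_i-2K_i)e-2K_i\min\{m,1\}.
\end{equation}
The right side is positive if $e>0$ and $e\ge\varepsilon\min\{m,1\}$.

Let $\mathcal B_m$ be the box given by $\max_j|\vp_j|\le m$ and $e\le\varepsilon\min\{m,1\}$. In it, $0\le r_ir_j\le(1+\varepsilon)^2$ and $|r_ir_j-1|\le3\varepsilon\min\{m,1\}$, also for $j=i$. If $\vp_i=\pm m$, then $\pm(\vp_i-\vp_j)\in[0,2m]$. In \eqref{eq:dP} write, with $p=r_ir_j$,
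\[
p\sin\vt-\sin\gamma=p(\sin\vt-\sin\gamma)+(p-1)\sin\gamma.
\]
For $m>0$, inequality \eqref{eq:env} then yields
\begin{equation}\label{eq:aface}
\pm(\Delta P_i+\psi_i(\vp_i))>0\quad\text{on }\mathcal B_m\cap\{\vp_i=\pm m\}.
\end{equation}

(i) Let $y$ satisfy \eqref{eq:sector} and put $m=\max_j|\vp_j|$. By \eqref{eq:vface}, $y\in\mathcal B_m$. By \eqref{eq:aface}, $m=0$. This proves (F2). For large $m$ we have $\Psi(\pm\gamma,2m)=1\pm\sin\gamma$, so $\pm(\psi_i(\pm m)-P_i^*)>K_i$. Together with $\alpha_i>l_i$, this proves (F1). The rest of the proof of Theorem~\ref{th:main} is unchanged.

(ii) Here $\tau_iV_i^{*2}\dot r_i=-R_i$. By \eqref{eq:vface}, $e(t)$ decreases at a rate bounded away from zero while $e\ge\varepsilon$. So voltages and powers are bounded, solutions exist for all $t\ge0$, and $e\le\varepsilon$ after a finite time.

Put $\zeta_i=\vp_i+2M_i\dot\theta_i/D_i$. Let $\hat{\mathcal B}_m$ be the box of states with $y\in\mathcal B_m$ and all $|\zeta_i|\le m$. If $M_i>0$, then
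\begin{align*}
\dot\vp_i&=\tfrac{D_i}{2M_i}(\zeta_i-\vp_i),\\
\tfrac{D_i}2\dot\zeta_i&=-(\Delta P_i+\psi_i(\vp_i))-\tfrac{D_i^2}{4M_i}(\zeta_i-\vp_i).
\end{align*}
On the box, $\Delta P_i+\psi_i$ is Lipschitz in $\vp_i$ with constant $D_i^2/(4M_i)$. On the face $\zeta_i=m>0$, the last right side is therefore at most the value of $-(\Delta P_i+\psi_i)$ with $\vp_i$ replaced by $m$. That value is negative by \eqref{eq:aface}. The face $\zeta_i=-m$ is symmetric. If $M_i=0$, then $\zeta_i=\vp_i$ and \eqref{eq:aface} applies directly.

The vector field thus points strictly inward on the $\zeta$-faces. It does so on the voltage faces by \eqref{eq:vface}, and it points weakly inward on the $\vp$-faces. Hence every $\hat{\mathcal B}_m$ is forward invariant, and $x^*$ is stable.

Every solution enters some $\hat{\mathcal B}_m$. Take the least $m\ge0$ for which $\hat{\mathcal B}_m$ contains its $\omega$-limit set. If $m>0$, that compact set touches a face. The solution through the touching point stays in the box for all $t\in\rr$, so the corresponding coordinate has zero derivative there. This is impossible on a voltage face or a $\zeta$-face. On a $\vp$-face it forces $\zeta_i=\vp_i=\pm m$, so the point is on a $\zeta$-face too. Hence $m=0$.
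\end{proof}

\begin{remark}
\textit{We have $\Psi\le2$, and $\Psi(\pm\gamma,2m)=0$ for $m\le\pi/2-|\gamma|$. So $\psi_i$ may saturate. With line angles below $\pi/2$, its slope at the origin need only exceed $3\varepsilon F_i$. Also $\Psi(\gamma,d)\le\kappa(\gamma)d$, so a linear index satisfies \eqref{eq:env} if
\[
\sigma_i^\theta>2(1+\varepsilon)^2\textstyle\sum_jK_{ij}\kappa(\gamma_{ij})+3\varepsilon F_i.
\]
As $\varepsilon\to0$ this becomes \eqref{eq:local}, with the loss angle $\beta_{ij}$ included in $\gamma_{ij}$.}
\end{remark}

\section{Global Passivity via Control}\label{sec:control}

We now treat the three devices of \cite{Y19}, with the controllers proposed there. Only the gains have to be chosen.

\subsection{Synchronous Generators}

Consider the flux-decay SG with reactances $x_{di}>x_{di}'$. It has PI frequency control with integral gain $K_I$, and proportional excitation control with gain $K_E$. As in \cite{Y19}, the integrator state is identified with $\vp_i$. The closed loop is \eqref{eq:ref}, where $V_i$ is the transient internal voltage, $D_i$ includes the proportional frequency gain, and
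\[
\sigma_i^\theta=K_I,\qquad \sigma_i^V=\frac{1+K_E}{x_{di}-x_{di}'}.
\]

\begin{proposition}\label{pr:sg}
The bus \eqref{eq:ref} is globally OFP$(\psi_i,\sigma_i^V)$.
\end{proposition}

\begin{proof}
Take $S_i=\frac12M_i\dot\theta_i^2$. The right side of \eqref{eq:diss} exceeds $\dot S_i$ by $D_i\dot\theta_i^2+\tau_i\dot V_i^2$. At rest, \eqref{eq:sector} holds with equality and $y_i$ determines the state.
\end{proof}

\subsection{Quadratic Droop-Controlled Inverters}

With positive constants and $V_i>0$, this inverter can be written as
\begin{equation}\label{eq:qd}
\begin{aligned}
\tau_{i1}\dot\theta_i&=-\vp_i-D_{i1}\Delta P_i,\\
\tau_{i2}\dot V_i&=-V_i(\Delta V_i+D_{i2}\Delta q_i).
\end{aligned}
\end{equation}
It can rest at $V_i=0$ without satisfying \eqref{eq:sector}, so convergence to zero voltage must be excluded separately.

\begin{proposition}\label{pr:qd}
Theorem~\ref{th:main} remains true if some buses are inverters \eqref{eq:qd}, counted as unsigned buses with $\sigma_i^\theta=1/D_{i1}$ and $\sigma_i^V=1/D_{i2}$.
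\end{proposition}

\begin{proof}
Let $\mathcal Q$ be the set of these buses, and extend them to $I_i=[0,\infty)$. They satisfy Definition~\ref{de:ofp} with $S_i=0$, except for the voltage inequality in \eqref{eq:sector} at $r_i=0$. As before, $x^*$ is stable and each solution has a compact $\omega$-limit set $\Omega$. On $\Omega$, \eqref{eq:sector} holds with the same exception, and $y=y^*$ only at $x^*$. Lemma~\ref{le:net}(a) still applies.

Suppose $x^*\notin\Omega$. By \eqref{eq:net}, $\sum_{i\in\mathcal Q}h(r_i)R_i$ is positive on $\Omega$, and so has a positive lower bound near $\Omega$. Along a solution that starts with $V_i>0$ on $\mathcal Q$, these voltages stay positive, and
\[
Z=\sum_{i\in\mathcal Q}\frac{\tau_{i2}V_i^*}{D_{i2}}\int_1^{r_i}\frac{h(v)}{v}\,dv
\]
is finite and nonnegative. But $\dot Z=-\sum_{i\in\mathcal Q}h(r_i)R_i$, so $Z\to-\infty$, a contradiction. Hence $x^*\in\Omega$, and stability gives convergence.
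\end{proof}

\subsection{Conventional Droop-Controlled Inverters}

This inverter has the angle equation of \eqref{eq:qd} and
\begin{equation}\label{eq:cd}
\tau_{i2}\dot V_i=-\Delta V_i-D_{i2}\Delta Q_i,\qquad V_i>0.
\end{equation}
We assume $k_i=Q_i^*+V_i^*/D_{i2}>0$. Its stiffness with respect to $q_i$ falls as the voltage rises, so its index refers to a voltage ceiling.

\begin{proposition}\label{pr:cd}
Suppose there are no capacitive shunts, that is, $-B_{ii}\ge\sum_jB_{ij}$ for all $i$. Let some buses be inverters \eqref{eq:cd}, and let all others have $\sigma_i^V>0$. Choose $\bar V\ge\max_iV_i^*$ with $\bar V\ge D_{i2}k_i$ at the former and $\bar V\ge V_i^*+q_i^*/\sigma_i^V$ at the latter. Then Theorem~\ref{th:main} and Proposition~\ref{pr:qd} remain true, with the inverters \eqref{eq:cd} counted as unsigned buses with $\sigma_i^\theta=1/D_{i1}$ and $\sigma_i^V=k_i/(V_i^*\bar V)$.
\end{proposition}

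\begin{proof}
At these buses take $S_i=0$, and replace $\frac12\sigma_i^V\Delta V_i^2$ in $U$ by $k_i(r_i-1-\ln r_i)$. Then $\tau_{i2}\dot V_i=-D_{i2}V_i\,\partial U/\partial V_i$, so $\dot W\le0$ with equality only if $\dot y=0$. Sublevel sets are compact, because $W_N\ge0$ and the remaining terms of $U$ have compact sublevel sets bus by bus. For \eqref{eq:cd} the voltage term is $V_i^*(r_i-1)/D_{i2}-k_i\ln r_i$.

Consider a minimizer of $U$ or a point of an $\omega$-limit set. There each inverter \eqref{eq:cd} has $q_i=k_i/V_i-1/D_{i2}$, that is, $\Delta q_i=-k_i\Delta V_i/(V_iV_i^*)$. Every other bus with $r_i\notin[0,1]$ satisfies \eqref{eq:sector}. Let $i$ maximize $|V_i|$. The absence of capacitive shunts gives $V_iq_i\ge0$. If $V_i>\bar V$, the choice of $\bar V$ gives $q_i<0$. If $V_i<0$, then \eqref{eq:sector} gives $q_i\ge\alpha_i/V_i^*>0$. Both are impossible, so all voltages are at most $\bar V$. The inverters \eqref{eq:cd} therefore satisfy \eqref{eq:sector} with the assigned indices at these points. The earlier proofs use \eqref{eq:sector} nowhere else.
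\end{proof}

\section{Case Study}

Consider a lossless triangle with line reactance $0.12$, no shunts, $V_i^*=1$ and $\theta^*=(0.08,0.10,0)$. The injections are close to $(0.5,1,-1.5)$, the base active power profile of \cite{Y19}. The three lines have $\kappa\approx0.2227$, $0.2393$ and $0.2450$. Table~\ref{tab} evaluates our bounds. No simulation is involved.

\begin{table}[h]
\centering\footnotesize
\caption{Index bounds for the 3-bus system (p.u., rounded)}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
&Bus 1&Bus 2&Bus 3\\\hline
Sufficient $\sigma_i^\theta$, from \eqref{eq:local}&7.70&7.79&8.07\\
Necessary $\sigma_i^\theta$, from Theorem~\ref{th:tight}(ii)&3.61&3.61&3.61\\
Bound \eqref{eq:cv} on $\alpha_i$&1.42&2.18&3.44\\\hline
\end{tabular}
\end{table}

A common angle index need only exceed $\lambda_{\max}(\mathcal L)\approx6.06$. A signed bus also needs $\alpha_i>\rho K_i\approx17.01$.

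Place an SG with $x_{d}-x_{d}'=0.125$ at Bus 1, a quadratic droop inverter at Bus 2, and a conventional one at Bus 3. Choose $K_I=6.25$, $K_E=1.2$, all droop gains $0.16$, and $\bar V=1.02$. Every angle index is then $6.25$, and the voltage indices are $17.6$, $6.25$ and about $6.19$. Since $Q_i^*\ge0$, Propositions~\ref{pr:sg}--\ref{pr:cd} show that the operating point is GAS for all positive inertia, damping and time constants.

\section{Concluding Remarks}

We have given a distributed index condition for global asymptotic stability of lossless power systems with line angles below $\pi/2$ and globally OFP buses. Its angle bound is exact on bipartite networks with a uniform line angle. Once the voltage bounds of Condition G hold, the voltage dynamics do not raise this angle bound.

The results need an angle reference at every bus, and the model has no current limits or line dynamics. We have not found the best constant in the voltage bound. On lossy networks we have proved global stability only for the first-order or overdamped buses \eqref{eq:ref} with stiff voltage control.

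\end{document}
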